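# How Little Damping Does Momentum Feedback Linearization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Momentum feedback linearization (FL-momentum) is a second-order dynamical system for nonconvex constrained optimization. It has two parameters, a feedback gain $k$ and a damping coefficient $\alpha$, and its known guarantee requires $\alpha\gtrsim\sqrt k$. We show that, from a nearly feasible start at rest, gain can replace damping, and we determine the worst-case exchange rate up to constants. For equality constraints with two, three, or at least four bounded derivatives, the critical damping has order $1$, $k^{-1/3}$, or $1/(\sqrt k\log k)$, respectively. For inequality constraints it has order $k^{-1/2}$ at every smoothness level. Above the threshold, the Karush–Kuhn–Tucker (KKT) gap tends to zero. Below it, the controller can drive the objective to $+\infty$. As an application, FL-momentum with averaging attains a dimension-free $O(T^{-4/7})$ KKT gap for equality constraints, improving on $O(T^{-1/2})$.

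## 1 Introduction

Feedback linearization (FL) treats the Lagrange multiplier of a constrained problem as a control input. The input is chosen so that the constraint violation decays at a prescribed rate $k$, called the gain [1–4]. Zhang, Raghunathan, Shamma and Li [1] added inertia to this flow. The resulting method, FL-momentum, has a damping coefficient $\alpha$ as a second parameter.

Inertia is useful when damping is small. Without constraints, one takes $\alpha\asymp\sqrt\mu$ for a $\mu$-strongly convex quadratic [5], and $\alpha\asymp T^{-1/7}$ for a nonconvex objective and time horizon $T$ [6]. In contrast, the hypotheses of [1, Theorem 5] force $\alpha\ge2\sqrt{2k}$, and the resulting rate is the same as without momentum. General results on second-order dynamics also lead to $\alpha\gtrsim\sqrt k$, even for convex problems with affine constraints [8, 9].

These conditions suggest that a higher gain calls for more damping. We ask whether the opposite holds: *can gain replace damping, and at what rate?* The usual heavy-ball energy argument does not decide this, because the FL force is not a gradient and can feed energy into the system.

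**Our contributions.** For a nearly feasible start at rest, we find the order of the critical damping:

| Bounded derivatives of the constraints | $p=2$ | $p=3$ | $p\ge4$ |
|---|---|---|---|
| Equality constraints | $1$ | $k^{-1/3}$ | $1/(\sqrt k\log k)$ |
| Inequality constraints | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ |

1. For equality constraints, we prove convergence above these thresholds, with constants independent of the dimensions (Section 3.1).
2. For every damping below them, we construct a problem on which the objective tends to $+\infty$ (Section 3.2).
3. We prove both directions for inequality constraints, where convergence was left open in [1] (Section 4).
4. We derive an accelerated nonconvex rate in the low-damping regime (Section 5).

Appendix A discusses related work and the origin of the tools we use.

**Notations.** Norms are Euclidean or the induced operator norms, and $D^j$ denotes the $j$th derivative. For $h:\mathbb R^n\to\mathbb R^m$ we write
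$$J=Dh(x),\qquad G=(JJ^\top)^{-1},\qquad J^+=J^\top G,\qquad P=I-J^+J.$$
We set $\omega=\sqrt k$, $[a]_+=\max\{a,0\}$ and $f_{\min}=\inf f$.

## 2 FL-momentum for solving constrained optimization

Consider minimizing $f(x)$ subject to either $h(x)=0$ or $h(x)\le0$. Let $\mathcal C=\mathbb R^m$ in the first case and $\mathcal C=\mathbb R^m_+$ in the second. The FL controller with gain matrix $K=kI$, and the force it produces, are
$$\lambda_k(x)=\arg\min_{\lambda\in\mathcal C}\Big\{\tfrac12\|\nabla f+J^\top\lambda\|^2-k\lambda^\top h\Big\},\qquad F_k(x)=\nabla f+J^\top\lambda_k(x).\tag{1}$$

> **FL-momentum [1]**
> $$\dot x=z,\qquad \dot z=-\alpha z-F_k(x).\tag{2}$$

As in [1], $\texttt{KKT-gap}(x,\lambda)$ is the maximum of $\|\nabla f+J^\top\lambda\|$ and $\|h\|_\infty$ for equality constraints. For inequality constraints and $\lambda\ge0$, it is the maximum of $\|\nabla f+J^\top\lambda\|$, $|\lambda^\top h|$ and $\|[h]_+\|_\infty$.

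**Remark 1 (Loss of exact linearization).** For equality constraints, $F_k=P\nabla f+kJ^+h$, and the output $y=h(x)$ satisfies
$$\ddot y+\alpha\dot y+ky=D^2h[z,z].\tag{3}$$
Motion along the constraints therefore excites an oscillation of frequency $\omega$ across them. Since $kJ^+h$ need not be a gradient, this oscillation can in turn propel the motion along the constraints. The critical damping is the amount needed to break this loop.

## 3 Equality constraints: Convergence and Divergence

### 3.1 Convergence Results

Fix $M\ge1$ and an integer $p\ge2$.

**Assumption 1.** $f\in C^2$ and $h\in C^p$. Everywhere, $\|D^jf\|\le M$ for $j=1,2$, and $\|D^jh\|\le M$ for $1\le j\le p$.

**Assumption 2.** $JJ^\top\succeq M^{-2}I$ everywhere.

**Assumption 3.** $z(0)=0$ and $f(x(0))-f_{\min}\le M$. The initial violation, $\|h(x(0))\|$ or $\|[h(x(0))]_+\|$ respectively, is at most $1/k$.

The first two assumptions are of the kind used in [1], whose momentum analysis takes $p=3$. Unlike that analysis, ours restricts the initial state. Near feasibility can be obtained by briefly running first-order FL, which reduces the violation by a factor $e^{-kt}$. Define
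$$\alpha_p(k)=\begin{cases}1,&p=2,\\ k^{-1/3},&p=3,\\ 1/(\sqrt k\log k),&p\ge4.\end{cases}$$

**Theorem 1.** Consider equality constraints under Assumptions 1–3. There are constants $C_\star,C\ge1$, depending only on $M$, such that the following hold whenever $k\ge C_\star$ and $\alpha\ge C_\star\alpha_p(k)$.

1. The solution of (2) exists for all $t\ge0$. It satisfies $\|z\|\le C$, $f(x)-f_{\min}\le C$ and $\int_0^\infty\|z\|^2dt\le C/\alpha$.
2. With $\lambda_1$ the unit-gain multiplier from (1),
$$\int_0^\infty\texttt{KKT-gap}(x,\lambda_1(x))^2\,dt\le C(\alpha+\alpha^{-1}).$$
In particular, the smallest gap on $[0,T]$ is at most $\sqrt{C(\alpha+\alpha^{-1})/T}$.
3. Both $\texttt{KKT-gap}(x,\lambda_1(x))$ and $\texttt{KKT-gap}(x,\lambda_k(x))$ tend to zero as $t\to\infty$.

The proof is in Appendix B. Its main step is a change of variables that isolates the amplitude of the oscillation in (3). This bounds the total energy that the controller can inject.

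### 3.2 Divergence below the threshold

**Theorem 2.** For each $p\ge2$ there are constants $M_p,k_p$ with the following property. For every $k\ge k_p$ and $0<\alpha\le\alpha_p(k)/2$, there is an equality-constrained problem with $n=7$ and $m=4$, and a feasible initial point, such that:

1. Assumptions 1–3 hold with $M=M_p$, and also $\|D^jf\|\le M_p$ for $1\le j\le p$.
2. For all large $t$, $\frac d{dt}f(x(t))\ge\alpha$, and $\texttt{KKT-gap}(x(t),\lambda)\ge1/2$ for every $\lambda$.

Thus, for every fixed $M\ge M_p$, the damping condition of Theorem 1 is optimal up to a constant factor. Appendix C constructs the divergent solutions exactly.

**Remark 2 (Origin of the thresholds).** The following heuristic guides both proofs. A normal oscillation with velocity amplitude $\rho$ can produce a thrust of order $\rho^2$. At unit speed, this thrust overcomes friction once $\rho^2\gtrsim\alpha$. There are two ways to build such an amplitude.

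- *Resonance.* Corrugations of wavelength $1/\omega$ can have curvature $\omega^{2-p}$. They sustain $\rho\asymp\omega^{2-p}/\alpha$, which suffices when $\alpha\lesssim k^{-(p-2)/3}$.
- *Flutter.* Smooth constraints can amplify a polynomially small oscillation at rate $1/\omega$. This takes time $\omega\log k$, while the initial energy lasts for time $1/\alpha$.

Resonance determines the threshold for $p\le3$, and flutter determines it for $p\ge4$.

## 4 Extension to inequality constraints

An inequality constraint pushes in only one direction. A large normal oscillation therefore breaks up into short impacts, and the threshold no longer depends on smoothness.

**Theorem 3.** Consider inequality constraints.

1. Let Assumptions 1–3 hold with $p=2$. There are constants $C_\star,C$, depending only on $M$ and $m$, such that all three conclusions of Theorem 1 hold for $k\ge C_\star$ and $\alpha\ge C_\star k^{-1/2}$.
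2. For each $p\ge2$ there are $M_p,k_p,c>0$ with the following property. For $k\ge k_p$ and $0<\alpha\le ck^{-1/2}$, there is a problem with $n=2$ and $m=1$, and a feasible initial point, satisfying Statement 1 of Theorem 2. Along its solution $f(x(t))\to+\infty$, and no choice of multipliers makes the KKT gap tend to zero.

The proof is in Appendix D. For Statement 1, nonnegativity of the multiplier lets us bound the impulse delivered by the constraints. For Statement 2, the trajectory bounces along a flat boundary and gains energy of order $k^{-1/2}$ at each impact.

## 5 Acceleration at Low Damping

Theorem 1 permits the damping that accelerates the unconstrained heavy-ball equation. We combine it with trajectory averaging, an idea taken from [6, 7]. Let $\bar\lambda(x)=-GJ\nabla f$ be the least-squares multiplier.

**Theorem 4.** Consider equality constraints under Assumptions 1–3 with $p=3$. Suppose also that $f\in C^3$ and $\|D^3f\|\le M$. Given $T\ge1$, take $\alpha=T^{-1/7}$ and $k\ge C_\star^3T^{3/7}$. Among the intervals $[j/\alpha,(j+1)/\alpha]\subset[0,T]$ with integer $j$, select one minimizing $\int(\|z\|^2+\alpha k\|h(x)\|)\,dt$, and set
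$$\bar x=\int_0^16\theta(1-\theta)\,x\big((j+\theta)/\alpha\big)\,d\theta.$$
Then $\texttt{KKT-gap}(\bar x,\bar\lambda(\bar x))\le CT^{-4/7}$, where $C$ depends only on $M$.

The proof is in Appendix E. The rate matches the unconstrained rate of [6] and needs no restarts.

**Remark 3 (Limitation).** Theorem 4 is a continuous-time statement. The gain grows with $T$ and makes the equation stiff, so the theorem does not give an iteration bound for an explicit discretization.

## 6 Conclusion

We determined how much damping FL-momentum needs when it starts at rest near the feasible set. The answer depends on smoothness for equality constraints, but not for inequality constraints. In every case it is far below $\sqrt k$.

Our results concern scalar gain matrices and continuous time. The lower bounds are worst-case statements: the examples depend on $(k,\alpha)$, and we do not claim that their divergent trajectories attract nearby ones. Sharp thresholds for general gain matrices, for fewer than four equality constraints, and for the discrete momentum scheme of [1] remain open.

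## Appendix A Related Literature

**Damping conditions.** The closest result is [1, Theorem 5], which allows arbitrary initial states and matrix gains. In its notation, with $K=kI$, it requires
$$\alpha\ge a_2M^2+2kD^2/a_2\ge2\sqrt{2k}\,MD,\qquad\text{where }MD\ge1.$$
For affine constraints, convex $f$ and large $k$, the force $F_k$ is a gradient mapping and is cocoercive with modulus of order $1/k$. The criteria of [8, 9] then also ask for $\alpha^2\gtrsim k$. We know of no earlier sharp relation between gain and damping for (2) with nonlinear constraints.

**Other accelerated constrained methods.** Momentum has been combined with velocity constraints [10], higher-order barrier functions [11], and projected stochastic steps [12]. Unconstrained complexity bounds are transferred to constrained problems in [13]. These methods differ from (2), whose multiplier depends only on position.

**Stiff constraints and merit functions.** Enforcing constraints by stiff potentials is classical [14, 15], as is the elimination of nonresonant terms used in Lemma 3 [16]. Instability caused by nonconservative positional forces is surveyed in [17]. Here the stiff force is itself nonconservative, and the estimates must hold for all time. Our merit function is the value of the quadratic subproblem behind (1). For affine constraints it is the forward–backward envelope [18].

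## Appendix B Proof of Theorem 1

In this appendix, constants $C$ depend only on $M$. In particular, they do not depend on $C_\star$. We take $k$ as large as needed in terms of $M$, and abbreviate $F=F_k$ and $\lambda=\lambda_k$. Differential inequalities hold almost everywhere.

### B.1 A merit function

This subsection applies to both equality and inequality constraints. Define
$$V(x)=f(x)+\max_{\mu\in\mathcal C}\Big\{\mu^\top h-\tfrac1{2k}\|\nabla f+J^\top\mu\|^2\Big\},\qquad \ell=\tfrac12\|z\|^2+V(x)-f_{\min}.$$

**Lemma 1.** For every $k\ge1$, $F$ is locally Lipschitz, and:

1. $\|\lambda\|\le C(1+\|F\|)$, and $\|\frac d{dt}F(x)\|\le C(k+\|F\|)\|\dot x\|$ along any $C^1$ curve.
2. $V=f+\frac1k\big(\frac12\|F\|^2-\nabla f^\top F\big)$, and $\|\nabla V-F\|\le\frac Ck(1+\|F\|)\|F\|$.
3. $\|F_1\|\le M+\|F\|/k$, and $F_1^\top F\ge\frac34\|F_1\|^2$.

*Proof.* Assumption 2 gives $\|\lambda\|\le M\|F-\nabla f\|$. Problem (1) is $M^{-2}$-strongly convex on a fixed cone. Its gradient in $\lambda$ has $x$-derivative bounded by $C(k+\|\lambda\|)$. Comparing optimality conditions at nearby points gives local Lipschitz continuity and Statement 1.

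The optimality conditions are
$$\mu^\top(JF-kh)\ge0\quad(\mu\in\mathcal C),\qquad \lambda^\top(JF-kh)=0.\tag{4}$$
Thus $k\lambda^\top h=(F-\nabla f)^\top F$, which gives the formula for $V$. By Danskin's theorem,
$$\nabla V=F-\tfrac1k\Big(\nabla^2f+\sum_i\lambda_i\nabla^2h_i\Big)F,$$
where $\lambda_i$ here denotes a component of $\lambda$. This proves Statement 2.

Using (4) at gains $1$ and $k$ gives $(F_1-\nabla f)^\top(F_1-F/k)\le0$. Hence $F_1$ lies in the ball with diameter $[\nabla f,F/k]$, which bounds its norm. The same conditions give
$$(F-F_1)^\top F_1\ge(\lambda-\lambda_1(x))^\top h\ge\tfrac1k(F-F_1)^\top F\ge-\tfrac14\|F_1\|^2.\qquad\square$$

Set
$$Z(t)=\int_0^t\|z\|^2,\qquad W(t)=\int_0^t|(\nabla V-F)^\top z|.$$
Since $\dot\ell=-\alpha\|z\|^2+(\nabla V-F)^\top z$, we have
$$\ell(t)+\alpha Z(t)\le\ell(0)+W(t),\qquad W(t)\le\frac Ck\int_0^t(1+\|F\|)\|F\|\|z\|.\tag{5}$$
At time zero, (4) and Assumption 3 give $(F-\nabla f)^\top F\le\|\lambda\|\le M\|F-\nabla f\|$. Hence $\|F\|\le3M$ there, and $\ell(0)\le M+1$.

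Call an interval $[0,t_1]$ *regular* if $\ell+\frac\alpha2Z\le M+3$ on it.

**Lemma 2.** On every regular interval,
$$\|z\|\le C,\qquad \|F\|\le C\omega,\qquad Z\le C/\alpha,\qquad \int_0^t\|F_1\|^2\le C(\alpha+\alpha^{-1}),\tag{6}$$
$$\int_0^t\|F\|^2\le C\big((\omega+\alpha)^2Z+\omega\big),\qquad \int_0^t\|F\|\|z\|\le C\big((\omega+\alpha)Z+1\big).\tag{7}$$
The conclusions of Theorem 1 hold provided that
$$W\le\tfrac\alpha2Z+1\quad\text{on every regular interval}.\tag{8}$$
Moreover, there is $\alpha_0=\alpha_0(M)\ge1$ such that (8) holds for all $\alpha\ge\alpha_0$.

*Proof.* Lemma 1 gives $V-f\ge(\frac14\|F\|^2-M^2)/k$. This yields the first three bounds in (6), as well as $f-f_{\min}\le C$ and $\|F_1\|\le C$. Next,
$$\tfrac d{dt}(F^\top z)\le(Ck+\alpha^2)\|z\|^2-\tfrac12\|F\|^2,$$
$$\tfrac d{dt}(F_1^\top z)\le(C+\alpha^2)\|z\|^2-\tfrac12\|F_1\|^2.$$
Integration gives the two bounds on squared integrals. Young's inequality with weight $\omega+\alpha$ gives the last bound in (7).

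Under (8), inequality (5) improves the defining bound of a regular interval to $\ell+\frac\alpha2Z\le M+2$. By continuation, the solution is global and every interval is regular. By (4), the gaps at $\lambda_1$ and $\lambda_k$ are at most $C\|F_1\|$ and $C\|F\|$, respectively. This proves Statements 1 and 2. Both forces are square integrable and Lipschitz in time, so they tend to zero. This proves Statement 3.

Finally, (5)–(7) give $W\le C(1+\alpha/\omega)Z+C/\omega$. This implies (8) when $\alpha$ and $k$ are large. $\square$

Lemma 2 proves Theorem 1 for $p=2$. For $p\ge3$, it remains to verify (8) when $\alpha\le\alpha_0$.

### B.2 The normal oscillation

We now consider equality constraints. Let $\nu=1$ if $p=3$, and $\nu=2$ if $p\ge4$. Set
$$g=P\nabla f,\quad v=Pz,\quad y=h(x),\quad u=\dot y,\quad w=u+i\omega y\in\mathbb C^m,\quad r=\|z\|+\|g\|.$$
Since $g=PF_1$, on a regular interval (6) gives
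$$r\le C,\qquad \int_0^tr^2\le C/\alpha.\tag{9}$$

**Lemma 3.** Suppose $\alpha\le\alpha_0$ and $\alpha\omega^\nu$ is sufficiently large in terms of $M$. On a regular interval where $\|w\|^2\le\alpha$, there is a locally Lipschitz function $a\ge0$ such that $a(0)\le C/\omega$ and
$$\|w\|\le C\Big(a+\frac{r^2}\omega\Big),\qquad \dot a\le\Big(-\frac\alpha4+\frac{Cr^2}\omega\Big)a+\frac{Cr^2}{\omega^\nu}.\tag{10}$$

*Proof.* Write $H=D^2h$, $\Gamma=H[v,J^+\,\cdot\,]$ and $\Lambda=\Gamma-\frac\alpha2I$. Substituting $z=v+J^+u$ and $2u=w+\bar w$ into (3) gives the exact equation
$$\dot w=(i\omega+\Lambda)w+R,\qquad R=H[v,v]+\Lambda\bar w+H[J^+u,J^+u].\tag{11}$$
Because $PJ^+=0$, the other equations do not contain $\omega$:
$$\dot x=z,\qquad \dot v=-g-\alpha v+DP[z]z,\qquad \dot g=D(P\nabla f)[z].\tag{12}$$
Each right-hand side in (12) is $O(r)$.

*Step 1: eliminating nonresonant terms.* Regard $x,v,g,w$ as separate variables, and consider polynomials in $(v,g,\alpha,w,\bar w)$ with coefficients depending on $x$. A term has type $(j,l)$ if it has degree $j$ in $w$ and degree $l$ in $\bar w$. Let $\mathcal L$ denote differentiation along (11)–(12) with the term $i\omega w$ deleted. On terms of type $(j,l)$,
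$$\tfrac d{dt}=i\omega(j-l)+\mathcal L.$$
If $\Pi=\sum\Pi_{jl}$ has no terms with $j-l=1$, put $\widehat\Pi=\sum\Pi_{jl}/(j-l-1)$. Then
$$\Big(\frac d{dt}-i\omega-\Lambda\Big)\frac{\widehat\Pi}{i\omega}=\Pi+\frac{(\mathcal L-\Lambda)\widehat\Pi}{i\omega}.\tag{13}$$
The types occurring in $R$ are $(0,0),(0,1),(2,0),(1,1),(0,2)$, so (13) applies to $R$. Split
$$(\mathcal L-\Lambda)\widehat R=S+Q,$$
where $S$ collects the terms of types $(0,0)$ and $(0,1)$. The coefficients involve at most three derivatives of $h$.

The polynomial $\widehat R$ is a quadratic form in $(v,\alpha,w,\bar w)$. The operator $\mathcal L-\Lambda$ raises this degree by one, except when it replaces $v$ by $-g$. The exceptional terms are multiples of $H[g,v]$ and $H[g,J^+\bar w]$, and both belong to $S$. Thus $Q$ is cubic, and each of its terms contains $w$ or $\bar w$. Also,
$$S_{00}=-\big(\mathcal L(H[v,v])\big)\big|_{w=0}+\tfrac12\Lambda H[v,v],$$
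and each term here has at least two factors from $\{v,g\}$. Since $\|w\|^2\le\alpha\le\alpha_0$, it follows that
$$\|Q\|\le C(r^2+\alpha)\|w\|,\qquad \|S\|+\|\widehat S\|+\|\widehat R\|\le C(r^2+\|w\|).$$
If $p\ge4$, the coefficients of $S$ have bounded derivatives. By (12) and $\|\mathcal Lw\|\le C(r^2+\|w\|)$, we then also have
$$\|(\mathcal L-\Lambda)\widehat S\|\le C(r^2+\|w\|).$$

Define
$$\zeta=w-\frac{\widehat R}{i\omega}\quad(\nu=1),\qquad \zeta=w-\frac{\widehat R}{i\omega}+\frac{\widehat S}{(i\omega)^2}\quad(\nu=2).$$
In both cases $\|\zeta-w\|\le C(r^2+\|w\|)/\omega$, and (13) gives
$$\|\dot\zeta-(i\omega+\Lambda)\zeta\|\le C\,\frac{(r^2+\alpha)\|w\|}\omega+C\,\frac{r^2+\|w\|}{\omega^\nu}.\tag{14}$$

*Step 2: a norm that cancels $\Gamma$.* Let $\tilde x=x-J^+y$ and $\tilde G=G(\tilde x)$. The velocity of $\tilde x$ is $v+O(r\|y\|)$. Direct differentiation gives $DG(x)[v]=-G\Gamma-\Gamma^\top G$. Since $DG$ is Lipschitz and $\|y\|\le\|w\|/\omega$,
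$$\Big\|\tfrac d{dt}\tilde G+\tilde G\Gamma+\Gamma^\top\tilde G\Big\|\le Cr\|y\|\le C\,\frac{r^2+\alpha}\omega.\tag{15}$$
Set $a=(\zeta^*\tilde G\zeta)^{1/2}$, which is comparable to $\|\zeta\|$. The bound on $\zeta-w$ gives the first inequality in (10). It also gives $a(0)\le C/\omega$, since $\|w(0)\|\le1/\omega$.

Now differentiate $a^2$. The term $i\omega\zeta$ contributes nothing. By (14), (15) and the first inequality in (10),
$$\dot a\le\Big(-\frac\alpha2+C\,\frac{r^2+\alpha}\omega+\frac C{\omega^\nu}\Big)a+\frac{Cr^2}{\omega^\nu}.$$
When $\omega$ and $\alpha\omega^\nu$ are large, this implies (10). $\square$

### B.3 Completing the proof

The hypotheses of Theorem 1 make $\alpha\omega^\nu$ large and give $\|w(0)\|^2\le1/k<\alpha$. Fix a regular interval, and consider its maximal initial subinterval on which $\|w\|^2\le\alpha$. By (9), (10) and Gronwall's inequality, there is $C_1=C_1(M)$ such that
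$$a(t)\le Ce^{C_1/(\alpha\omega)}\Big(\frac{e^{-\alpha t/4}}\omega+\frac1{\omega^\nu}\int_0^te^{-\alpha(t-s)/4}r(s)^2\,ds\Big).$$
Using (9) and (10) again,
$$\sup\|w\|\le C\delta,\qquad \int\|w\|\le\frac{C\delta}\alpha,\qquad\text{where }\ \delta=e^{C_1/(\alpha\omega)}\Big(\frac1\omega+\frac1{\alpha\omega^\nu}\Big).\tag{16}$$
Since $\|F\|\le r+C\omega\|w\|$ and $\delta\ge1/\omega$, inequality (5) gives
$$W\le C\int\Big(\frac{r^2}k+\frac{\|w\|}\omega+\|w\|^2\Big)\le\frac{C\delta^2}\alpha.$$

It remains to make $\delta^2/\alpha$ small.

- If $p=3$, then $\alpha\omega\ge1$ and $\delta\le C/(\alpha\omega)$. Hence $\delta^2/\alpha\le C/(\alpha^3k)\le C/C_\star^3$.
- If $p\ge4$, take $C_\star\ge8C_1$. Then $e^{C_1/(\alpha\omega)}\le k^{1/8}$, and $\delta^2/\alpha\le k^{-1/4}(1+\log k)^3$.

For sufficiently large $C_\star$, we obtain $\|w\|^2\le\alpha/2$ and $W\le1$. The first bound shows that the subinterval is the whole regular interval. The second proves (8). $\square$

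## Appendix C Proof of Theorem 2

We prescribe a trajectory and then construct a problem that produces it. Constants depend only on $p$, and $k$ is large. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Complex spaces are regarded as real spaces with inner product $\langle a,b\rangle=\operatorname{Re}(a^*b)$. Write
$$x=(q,\eta),\qquad q=(s,\xi)\in\mathbb R\times\mathbb C,\qquad \eta\in\mathbb C^2.$$

**Step 1: the oscillation.** For $p\le3$, set
$$s_1=1+1/\alpha,\qquad \rho(s)=\sqrt{6\alpha}\,\chi(\alpha(s-1)),\qquad \beta(s)=1.$$
For $p\ge4$, set
$$s_1=\omega\log k,\qquad \rho(s)=\sqrt{6\alpha}\,\chi(s-1)\,\omega^{-p(1-\chi(s/s_1))},\qquad \beta(s)=1-\chi(s-2).$$
In both cases $\alpha s_1\le2$. The amplitude $\rho$ vanishes for $s\le1$ and equals $\sqrt{6\alpha}$ for $s\ge s_1$. Its derivatives of each fixed order are $O(\sqrt\alpha)$.

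Let $\mathcal D=\partial_s^2+\alpha\partial_s+k$ and $\phi=-\omega^{-3}\rho e^{i\omega s}$, so that
$$\mathcal D\phi=-\omega^{-3}\big(\rho''+(2i\omega+\alpha)\rho'+i\alpha\omega\rho\big)e^{i\omega s}.\tag{17}$$
With $e_1=(1,0)\in\mathbb C^2$, define
$$d=\phi''e_1,\qquad \gamma=-\beta(\mathcal D\phi)e_1,\qquad \kappa=\frac{((1-\beta)\mathcal D\phi)''}{\phi''},$$
where $\kappa=0$ if $p\le3$ or $s\le2$. By construction,
$$\mathcal Dd+\gamma''-\kappa d=0.\tag{18}$$

We check that $\gamma$ and $\kappa$ have bounded derivatives.

- If $p\le3$, (17) gives $\|\gamma^{(j)}\|\le C\alpha^{3/2}\omega^{j-2}$. This is bounded for $j\le p$ because $\alpha\le\alpha_p(k)$.
- If $p\ge4$, then $\gamma$ is supported in $[1,3]$. There $\rho$ and its derivatives are $O(\omega^{-p})$, so $\gamma$ is bounded in $C^p$. For $s\ge2$ we have $\rho>0$ and $|\rho^{(j)}|\le C_j\rho/\omega$ for $j\ge1$. Hence $\phi''=\omega^{-1}\rho(1+O(1/k))e^{i\omega s}\ne0$. The factor $\rho e^{i\omega s}$ cancels in the quotient defining $\kappa$. Since $\alpha\omega\le1$, (17) shows that $\kappa$ and its derivatives of each fixed order are bounded.

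**Step 2: the constraint.** Let $\psi$ be smooth and compactly supported, with $\psi(\xi)=(|\xi|^2-1)/2$ for $|\xi|\le2$. Put
$$X=\begin{pmatrix}-1&-2\\1&1\end{pmatrix},\qquad A(q)=e^{\kappa(s)\psi(\xi)}\,e^{(s+\alpha\psi(\xi))X}.$$
Since $X^2=-I$ and $\operatorname{tr}X=0$, the map $s\mapsto e^{sX}$ is a $2\pi$-periodic loop in $SL_2(\mathbb C)$. This group is simply connected, so there is a smooth homotopy of loops $B_\tau$ from $B_0(s)=e^{sX}$ to $B_1=I$.

Apply Lemma 5 to $A_\tau=e^{(1-\tau)\kappa\psi}B_\tau(s+\alpha\psi)$. It gives a constraint $h$ that satisfies Assumptions 1 and 2, with
$$h(q,\eta)=A(q)(\eta-\gamma(s))\quad\text{whenever }\|\eta-\gamma(s)\|\le2.$$

Prescribe the curve
$$s(t)=t,\qquad \xi(t)=\chi(t)e^{it},\qquad \eta(t)=\gamma(t)+d(t).$$
For $t\le1$ we have $d=\gamma=0$, and for $t\ge1$ we have $\psi(\xi)=0$. Along the whole curve, therefore,
$$A^{-1}J(\delta q,\delta\eta)=\delta\eta+N\delta q,\qquad N\delta q=(Xd-\gamma')\,\delta s+(\alpha X+\kappa)d\;D\psi[\delta\xi].$$
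For $t\ge1$, $D\psi[\ddot\xi+\alpha\dot\xi]=-1$. Hence, by (18),
$$A^{-1}\big(J(\ddot x+\alpha\dot x)+kh\big)=\mathcal Dd+\gamma''-\kappa d=0.\tag{19}$$
This identity holds trivially for $t\le1$.

**Step 3: the objective.** Set
$$\mu=-(\ddot\eta+\alpha\dot\eta),\qquad b=-(\ddot q+\alpha\dot q)-N^\top\mu.$$
Suppose $f$ depends only on $q$ and satisfies $\nabla f(q(t))=b(t)$. Then $\ddot x+\alpha\dot x=-\nabla f-J^\top\lambda$ with $\lambda=A^{-\top}\mu$. By (19), this $\lambda$ is the FL multiplier, so the curve solves (2).

Each of $\omega d$, $\omega\gamma'$ and $\mu/\omega$ is $e^{i\omega t}$ times an amplitude. These amplitudes and their derivatives of each fixed order are $O(\sqrt\alpha)$. The fast phases cancel in $N^\top\mu$, so $N^\top\mu$ and its derivatives are $O(\alpha)$. Thus $b$ has bounded derivatives. For $t\ge1$,
$$b^\top\dot q=-2\alpha-\langle Xd-\gamma',\mu\rangle=O(\alpha).\tag{20}$$
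For $t\ge s_1$, $\beta\in\{0,1\}$ is constant, and
$$k\|d\|^2=6\alpha,\qquad \gamma'=-\beta\alpha d,\qquad \kappa=i(1-\beta)\alpha\omega,\qquad \mu=(k+\beta\alpha^2-\kappa)d.$$
Since $X_{11}=-1$ and $\alpha\le1/2$, equation (20) becomes
$$b^\top\dot q=-2\alpha+6\alpha(1-\beta\alpha)(1+\beta\alpha^2/k)\ge\alpha.\tag{21}$$
Together with $\alpha s_1\le2$, these estimates give $\int_{-1}^tb^\top\dot q\ge-C$ for all $t\ge-1$.

Lemma 4 now supplies $f$ and an initial segment that starts at rest and joins the curve at $t=-1$. On that segment take $\eta=0$. There $h=0$ and $J\nabla f=0$, so the multiplier vanishes and (2) holds. After a shift of time, Statement 1 follows.

**Step 4: divergence.** Inequality (21) says that $\frac d{dt}f\ge\alpha$ for $t\ge s_1$. At these times the vector
$$\vartheta=(0,\ \xi,\ -(\alpha X+\kappa)d)$$
lies in $\ker J$ and has norm at most $2$. Moreover,
$$\nabla f^\top\vartheta=1-\langle(\alpha X+\kappa)d,\mu\rangle=1+\big(\alpha(k+\beta\alpha^2)+|\kappa|^2\big)\|d\|^2\ge1.$$
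Hence $\|\nabla f+J^\top\lambda\|\ge1/2$ for every $\lambda$. $\square$

## Appendix D Proof of Theorem 3

**Statement 1.** Constants may now depend on $m$. By Lemma 2, it suffices to prove (8) for $\alpha\le\alpha_0$. Work on a regular interval.

Let $\vartheta(x)=J^+\mathbf 1$. Since $\lambda\ge0$, we have $\vartheta^\top F=\vartheta^\top\nabla f+\|\lambda\|_1$. Therefore $\frac d{dt}(\vartheta^\top z)\le C-\|\lambda\|_1$, and
$$\|F\|\le M+M\|\lambda\|_1\le C-M\tfrac d{dt}(\vartheta^\top z).\tag{22}$$
Define the truncated energy
$$E=\Big[\tfrac12\|z\|^2+V-f-\frac{M^2}{2k}\Big]_+.$$
Lemma 1, the formula for $\dot\ell$, and (6) give
$$E\le\tfrac12\|z\|^2+\|F\|^2/k\le C,\qquad |\dot E|\le C\|z\|.$$
By (7), $\int_0^tE\le C(Z+1)$. Multiply (22) by $E$ and integrate by parts to get
$$\int_0^t\|F\|E\le C\int_0^tE+C+C\int_0^t\|z\||\dot E|\le C(Z+1).\tag{23}$$
When $\|F\|\ge5M$, Lemma 1 gives $E\ge\frac12\|z\|^2+\|F\|^2/(4k)\ge\|F\|\|z\|/(2\omega)$. So at all times
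$$(1+\|F\|)\|F\|\|z\|\le(1+5M)\|F\|\|z\|+2\omega\|F\|E.$$
Combining this with (5), (7) and (23) yields $W\le C(Z+1)/\omega$. This proves (8) when $C_\star$ is large.

**Statement 2.** Write $x=(s,\eta)$. Take a smooth $1$-periodic function $\varphi$ with $\varphi'=-1$ on $[-1/4,1/4]$. Lemma 5, with $A_\tau=e^{(1-\tau)\varphi(s)}$ and $\gamma=0$, gives an admissible constraint equal to $e^{\varphi(s)}\eta$ for $|\eta|\le2$. All limits below are as $k\to\infty$, uniformly over $\alpha\le1/\omega$.

*An impact.* Where $\nabla f=0$, $|s|\le1/4$ and $0\le\eta<2$, system (2) reads
$$\ddot s+\alpha\dot s=\frac{k\eta^2}{1+\eta^2},\qquad \ddot\eta+\alpha\dot\eta=-\frac{k\eta}{1+\eta^2}.$$
Start at the origin with velocity $(1,1)$. By continuous dependence, $\omega\eta(\tau/\omega)\to\sin\tau$ in $C^1$ on bounded intervals. Thus $\eta$ first returns to zero at time $t_c=(\pi+o(1))/\omega$.

Integrating the first equation gives $\dot s(t_c)=1+(\pi/2+o(1))/\omega$. The energy identity for the second gives $\dot\eta(t_c)^2=1-O(\alpha/\omega)$. For large $k$, the impact therefore increases the kinetic energy by at least $1/\omega$.

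*A flight.* Let $x_-$ and $x_+$ solve $\ddot x+\alpha\dot x=0$ and match the impact's state at times $0$ and $t_c$, respectively. With $\chi$ as in Appendix C, define on $[t_c,1]$
$$x(t)=(1-\chi(t))\,x_+(t)+\chi(t)\big(x_-(t-1)+(1,0)\big).$$
Continue by $x(t+1)=x(t)+(1,0)$ for $t\ge0$. For $t\le0$, set
$$x(t)=(1-\chi(t+1))\,(t,-1)+\chi(t+1)\,x_-(t).$$
On bounded intervals, $x_\pm(t)\to(t,\mp t)$ with all derivatives. Hence $\dot s\ge1/2$ everywhere, and $-2<\eta<0$ outside the impacts.

*The objective.* Let $b=0$ during impacts and $b=-(\ddot x+\alpha\dot x)$ elsewhere. Then $b$ vanishes near each impact and has uniformly bounded derivatives. On its support, $\eta\le-1/4$. Over one period,
$$\int_0^1b^\top\dot x=\tfrac12\|\dot x(t_c)\|^2-\tfrac12\|\dot x(0)\|^2-\alpha\int_{t_c}^1\|\dot x\|^2\ge\frac1\omega-C\alpha.$$
This is positive if $c$ is small. Lemma 4, with $q=x$, supplies $f$ and an initial segment from rest along $\eta=-1$.

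Outside the impacts, either $\nabla f=0$ and $h\le0$, or $\eta\le-1/4$. In both cases $kh-J\nabla f\le0$ for large $k$, so $\lambda_k=0$. The whole curve therefore solves (2).

The objective increases by the same positive amount in each period, so it tends to $+\infty$. During each flight $\dot\eta$ changes sign, so there is a point where $\nabla f\ne0$ and $h<0$. At that point $\inf_{\lambda\ge0}\texttt{KKT-gap}(x,\lambda)>0$, and the same value recurs in every period. $\square$

## Appendix E Proof of Theorem 4

The parameters satisfy the hypotheses of Theorem 1, and $\alpha\le1\le\alpha_0$. By (16) with $\nu=1$,
$$\int_0^\infty k\|h\|\le\omega\int_0^\infty\|w\|\le C/\alpha^2.$$
Thus $\int_0^\infty(\|z\|^2+\alpha k\|h\|)\le C/\alpha$. There are at least $\alpha T/2$ candidate intervals, so the integral over the selected interval $\mathcal I$ is at most $C/(\alpha^2T)$.

Put $\Delta=(\alpha^3T)^{-1/2}$. By Cauchy–Schwarz, $\int_{\mathcal I}\|z\|\le C\Delta$, and hence $\|x-\bar x\|\le C\Delta$ on $\mathcal I$.

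Write $\bar x=\int_{\mathcal I}\sigma x$, where $\sigma$ is the probability density defined by the average. It vanishes at the endpoints and satisfies $\sigma\le C\alpha$ and $|\dot\sigma|\le C\alpha^2$. In particular, $\int\sigma k\|h\|\le C\Delta^2$.

Let $g=P\nabla f$. Average the identity $g=-\dot z-\alpha z-kJ^+h$ and integrate by parts:
$$\Big\|\int\sigma g(x)\Big\|\le C(\alpha^2\Delta+\Delta^2).$$
Both $g$ and $h$ have bounded second derivatives, and $\int\sigma(x-\bar x)=0$. Taylor expansion at $\bar x$ therefore gives
$$\|g(\bar x)\|+\|h(\bar x)\|\le C(\alpha^2\Delta+\Delta^2)=2CT^{-4/7}.$$
Since $g=\nabla f+J^\top\bar\lambda$, this is the claim. $\square$

## Appendix F Auxiliaries

**Lemma 4 (Constructing the objective).** Let $0<\alpha\le1$. Let $q(t)=(s(t),\xi(t))\in\mathbb R\times\mathbb R^l$, with $l\le2$ and $t\in\mathbb R$, be a $C^1$ curve with $\dot s\ge1/2$. Let $b(t)=(b_0,\dots,b_l)$ be smooth. Suppose that:

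1. near the support of $b$, both $b$ and $\dot q$ are smooth and bounded by $L$ in $C^p$;
2. $\int_{-1}^tb^\top\dot q\ge-L$ for $t\ge-1$;
3. $q(t)=(t,\xi_0)$ and $b(t)=(-\alpha,0)$ for $t\le-1$.

Then there is $f\ge-C$ with $\|D^jf\|\le C$ for $1\le j\le p$, and with $\nabla f(q(t))=b(t)$ for $t\ge-1$. Moreover, a solution of $\ddot q+\alpha\dot q=-\nabla f(q)$ starts at rest at a point where $f\le C$, moves along $\{s\le-1,\ \xi=\xi_0\}$, and reaches the state $(q(-1),\dot q(-1))$. Here $C=C(L,p)$.

*Proof.* Let $\tau=\tau(s)$ be the inverse of $s(t)$. Fix a smooth convex $U$ with $U=0$ on $[-1,\infty)$ and $U'=-1$ on $(-\infty,-2]$. Define
$$f(s,\xi)=U(s)+\int_{-1}^{\tau}b^\top\dot q\,dt+\sum_{j=1}^lb_j(\tau)\sin\big(\xi_j-\xi_j(\tau)\big).$$
Differentiation gives $\nabla f(q(t))=b(t)$ for $t\ge-1$. Away from the support of $b$, the function is locally constant. The bounds on $f$ and its derivatives follow from the hypotheses.

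For $s\le-1$, the equation of motion reduces to $\ddot s=\alpha(1-\dot s)-U'(s)$. Solve it backward from $(s,\dot s)=(-1,1)$. The speed equals $1$ until the point enters $\{U'<0\}$. Afterwards it decreases in backward time at rate at least $|U'(s)|$. This rate is nondecreasing along the backward motion and equals $1$ for $s\le-2$. The speed therefore vanishes in finite time at some $s\ge-5/2$, which we take as the initial point. $\square$

**Lemma 5 (Extending the constraint).** Let $A_\tau(q)$, $0\le\tau\le1$, be invertible matrices with $A_1=I$. Suppose that $A_\tau^{-1}$ is bounded by $L$, that $A_\tau$ is bounded by $L$ in $C^p$ as a function of $(\tau,q)$, and that $\gamma(q)$ is bounded by $L$ in $C^p$. Then there is $h(q,\eta)$ that meets the requirements on $h$ in Assumptions 1 and 2 with $M=M(L,p)$, and equals $A_0(q)(\eta-\gamma(q))$ whenever $\|\eta-\gamma(q)\|\le2$.

*Proof.* Put $d=\eta-\gamma(q)$ and
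$$h=A_{\tau(\|d\|)}(q)\,d,\qquad \tau(r)=\chi\big(\epsilon\log(r/2)\big),\quad \tau(0)=0.$$
Since $|r\tau'(r)|\le C\epsilon$, we have $\partial_\eta h=A_\tau+O(\epsilon)$. For small $\epsilon=\epsilon(L)$, this matrix has a uniformly bounded inverse, which gives Assumption 2. Outside a bounded range of $d$ we have $h=d$, and for $\|d\|\le2$ we have $\tau=0$. The chain rule then bounds the derivatives of $h$ of orders $1,\dots,p$. $\square$
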